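\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[vlined,ruled,linesnumbered]{algorithm2e}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\const}{\mathrm{const}}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}
\title{A Large Population Asymptotic Solution of\\ Risk-Sensitive Packet Inter-Delivery Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sensors in a cyber-physical system have to be heard regularly. One way to enforce this is to charge an exponential cost for the total time by which clients exceed their inter-delivery thresholds. When $N$ clients share an unreliable channel, the result is a risk-sensitive Markov Decision Process (MDP) with exponentially many states, previously analyzed in the limit of vanishing failure probabilities. We determine its optimal long-run cost, which lies in $[0,N]$, at fixed failure probabilities. A closed-form expression gives this cost up to an additive error $O(\sqrt{N/p_{\min}}\log^2 N)$, where $p_{\min}$ is the smallest channel reliability, and a \emph{paced index} policy is optimal to the same accuracy. The error bound is uniform in the thresholds and the risk parameter, and all clients may be different. The worst-case error of the expression is at least of order $\sqrt N$.

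The expression also gives an admission test. Suppose that the thresholds are of order $N$, the risk parameter is of order $1/N$, and the reliabilities are bounded away from zero. Then the optimal cost is exponentially small in $N$ if an explicit \emph{effective load} is below one by a fixed margin, and linear in $N$ if it is above one by a fixed margin. In this scaling, and for a bounded number of client types, the solution extends to monotone bounded age penalties that saturate at an age of order $N$.
\end{abstract}

\noindent\textbf{Categories and Subject Descriptors:} C.2.1 [Network Architecture and Design]: Wireless Communication

\noindent\textbf{Keywords:} Scheduling; Packet Inter-Delivery Time; Risk-Sensitive Control; Restless Bandits; Admission Control

\section{Introduction}
A vehicle or a production line may contain many sensors that report to their controllers through one wireless access point. Each control loop tolerates only a limited gap between measurements, and the links differ in quality. The dangerous event is a stretch of time in which many loops go without updates together. An expected cost gives little weight to such an event.

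For this reason, Guo, Singh, Kumar and Niu \cite{Guo15} proposed to schedule transmissions so as to minimize
\[
J=\limsup_{T\to\infty}\frac1{\theta T}\ln\E\big[e^{\theta C_T}\big].
\]
Here $\theta>0$ is a risk parameter, client $n$ has channel reliability $p_n$ and inter-delivery threshold $\tau_n$, and $C_T$ is the total time that the $N$ clients spend beyond their thresholds in $T$ slots. Their stated interest was in large systems, for which the MDP is out of reach. They studied the limit in which $N$ is fixed and all failure probabilities vanish, and examined moderate failure probabilities by simulation. This leaves open what a large system with given channels can achieve, and how it should be scheduled.

In this paper, we answer both questions up to an additive error. Let $\Lambda_n$ be the logarithmic moment generating function of the number of attempts that client $n$ needs for one delivery, and put
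\[
\gamma_n=-\ln\big(1-p_n+p_ne^{-\theta\tau_n}\big),\qquad
B=\max_{1\le k\le N}\bigg(\sum_{n=1}^N\min\Big\{1,\frac{\Lambda_n(\gamma_k)}{\theta\tau_n}\Big\}-\frac{\gamma_k}{\theta}\bigg)^{\!+}.
\]
Our main result is that, for an absolute constant $C$ and all values of the parameters, the optimal cost $J^\star$ satisfies
\begin{equation}\label{eq:main}
B\le J^\star\le B+C\sqrt{N/p_{\min}}\,\log^2(2N).
\end{equation}
Thus the error per client vanishes as $N$ grows whenever the reliabilities stay bounded away from zero. No assumption is made about client classes, mixing, or a fluid limit.

The upper bound is attained by a simple policy. Each client issues requests on a fixed periodic calendar. Requests are served in decreasing order of $\gamma_n$, and old requests that are far back in the queue are dropped. The calendar matters: we give an example in which the same priorities, applied to clients as they become due, cost at least $N/80$, although $J^\star$ is exponentially small.

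The main difficulty is that an exponential cost is governed by atypical channel behavior. The quantity $B$ comes from charging a constant price for each slot, which accounts for channels that are degraded steadily over time. To prove \eqref{eq:main}, we must show that no time-varying pattern of failures does much more harm. The usual duality argument is unavailable, since the function of the price that $B$ maximizes is not concave. We instead construct a time-varying price from each sample path, and show that the requests waiting in the queue pay for all of its changes.

An additive bound says little when the cost is very small, so we treat that case separately. For thresholds of order $N$, $\theta$ of order $1/N$ and reliabilities bounded away from zero, we identify the boundary between exponentially small and linear cost. It is described by $N$ explicit inequalities. We also extend the formula to bounded monotone age penalties, with an error that depends on the number of client types, the saturation age and $\theta$.

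Section 2 discusses earlier work, and Sections 3 and 4 set up the problem. Section 5 derives the lower bound. Section 6 introduces the policy and the tools for its analysis, and Section 7 proves the optimality results. Section 8 contains examples, and Section 9 concludes.

\section{Related Work}
Li, Eryilmaz and Li \cite{Li13} studied service regularity in queueing networks, and Singh, Guo and Kumar \cite{Singh15} studied the mean and variance of inter-delivery times. Our model and criterion are those of \cite{Guo15}; see also the journal version \cite{Guo18}. As failure probabilities tend to zero, \cite{Guo15} obtains an asymptotically optimal policy for two clients under conditions on the parameters, and for $N$ clients under additional assumptions. It draws an analogy with the approximation of network capacity by Avestimehr, Diggavi and Tse \cite{ADT}, and the uniform gap in \eqref{eq:main} is in the same spirit. An efficient exact solution should not be expected. With perfect channels, deciding whether $J^\star=0$ is the pinwheel problem, which is PSPACE-complete \cite{Fotakis}.

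The risk-neutral problem is a restless bandit in the sense of Whittle \cite{Whittle}. Guo et al.\ \cite{GuoICC} computed its Whittle index. Following Weber and Weiss \cite{WW}, they obtained asymptotic optimality for finitely many classes and proportionally many channels, under a global attractor assumption. Index policies for the age of information appear in \cite{Kadota,Tripathi}, and violation exponents of specific schedulers in \cite{Lin}. Gaps of order $\sqrt N$ are known for several risk-neutral bandit models \cite{BS,Hong}, but these results do not control exponential moments.

Risk-sensitive results are available for bandits whose passive arms are frozen \cite{Denardo}, for restless bandits with a separate utility for each arm \cite{Akbarzadeh}, and for a single wireless client \cite{Singh17,Dutta}. Closest to our priority rule is the work of Atar, Goswami and Shwartz \cite{Atar}. They showed that, under a condition on the parameters, the index $\mu(1-e^{-c})$ is asymptotically optimal for a Markovian multiclass queue with risk-sensitive cost. Ordering clients by $\gamma_n$ is the same as ordering them by $p_n(1-e^{-\theta\tau_n})$, so the form of our index is theirs. We know of no earlier near-optimality guarantee for an efficient policy in the model of \cite{Guo15} with many clients and fixed failure probabilities.

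We borrow several techniques. Periodic schedules with random phases were used by Kleinberg and Immorlica \cite{KI}. Lemma~\ref{lem:calendar} bounds a discrepancy by a perimeter, as in Leighton and Shor \cite{LS} and Laczkovich \cite{Lacz}. Lemma~\ref{lem:channel} adapts the tracking arguments of Herbster and Warmuth \cite{HW} and Zinkevich \cite{Zink}. Both lemmas are proved here. Our admission test is analogous to effective bandwidth conditions \cite{Kelly} and to the timely-throughput test of Hou, Borkar and Kumar \cite{Hou}.

\section{System Model}
An access point (AP) serves $N$ clients in slots $t=0,1,\ldots$. In each slot it selects at most one client, which sends a fresh measurement. A transmission of client $n$ succeeds with probability $p_n\in(0,1)$, independently of the past. The AP learns the outcome by the end of the slot. Client $n$ has an integer inter-delivery threshold $\tau_n\ge1$.

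Idle slots are allowed only for convenience. An extra transmission whose outcome is ignored cannot increase the cost defined below.

\section{Problem Formulation}
We write $a\wedge b:=\min\{a,b\}$, $a^+:=\max\{a,0\}$ and $p_{\min}:=\min_np_n$.

The \emph{age} of client $n$ satisfies $X_n(t+1)=0$ if its packet is delivered in slot $t$, and $X_n(t+1)=X_n(t)+1$ otherwise. The client is \emph{late} in slot $t$ if $X_n(t)\ge\tau_n$. A delivery therefore keeps it from being late in the next $\tau_n$ slots. For a history-dependent, possibly randomized policy $\pi$, define
\begin{equation}\label{eq:cost}
C_T:=\sum_{t=0}^{T-1}\sum_{n=1}^N\ind\{X_n(t)\ge\tau_n\},\qquad
J(\pi):=\limsup_{T\to\infty}\frac1{\theta T}\ln\E_\pi\big[e^{\theta C_T}\big],
\end{equation}
and let $J^\star:=\inf_\pi J(\pi)$. This is the average cost of the problem called MDP-2 in \cite{Guo15}. Clearly $0\le J(\pi)\le N$. All our results hold for every initial state.

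The symbol $\const$ denotes a quantity that may depend on the system and on the parameters of the policy, but not on $T$, on the channel outcomes, or on the paths $z$ considered below. Such terms do not affect $J$.

\section{Reduction to a Scalar Problem}
The number of attempts needed on a channel of reliability $p$ is geometric. For $\gamma\ge0$, its logarithmic moment generating function is
\[
\Lambda(p,\gamma):=-\ln\Big(1-\frac{1-e^{-\gamma}}{p}\Big)=\gamma+\ln p-\ln\big(1-(1-p)e^\gamma\big)
\]
if $(1-p)e^\gamma<1$, and $+\infty$ otherwise. Write $\Lambda_n(\gamma):=\Lambda(p_n,\gamma)$. This function is convex and vanishes at $0$. Where it is finite,
\begin{equation}\label{eq:identity}
1-p_n+p_ne^{-\Lambda_n(\gamma)}=e^{-\gamma}.
\end{equation}
Its derivative is $e^{-\gamma}/(e^{-\gamma}-1+p_n)$, so
\begin{equation}\label{eq:slope}
\Lambda_n'(\gamma)\ge1,\qquad\text{and}\qquad\Lambda_n'(\gamma)\le2/p_n\ \text{ if }\gamma\le p_n/2.
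\end{equation}

We regard $\gamma$ as the \emph{price} of a slot. A delivery then costs $\Lambda_n(\gamma)$ and saves at most $\theta\tau_n$. The two amounts are equal at the \emph{index}
\[
\gamma_n:=-\ln\big(1-p_n+p_ne^{-\theta\tau_n}\big)\le\theta\tau_n.
\]
Define
\begin{equation}\label{eq:B}
G(\gamma):=\sum_{n=1}^N\Big(\theta\wedge\frac{\Lambda_n(\gamma)}{\tau_n}\Big),\qquad
B:=\frac1\theta\sup_{\gamma\ge0}\big(G(\gamma)-\gamma\big),\qquad
\rho:=\sup_{\gamma>0}\frac{G(\gamma)}\gamma .
\end{equation}
We call $\rho$ the \emph{effective load}.

\begin{theorem}\label{th:lower}
The following results hold:
\begin{enumerate}[1)]
\item $B=\theta^{-1}\max_k(G(\gamma_k)-\gamma_k)^+$ and $\rho=\max_kG(\gamma_k)/\gamma_k$.
\item Every policy $\pi$ satisfies $J(\pi)\ge B$.
\end{enumerate}
\end{theorem}
\begin{proof}
The function $G$ is convex between consecutive points of $\{0,\gamma_1,\ldots,\gamma_N\}$, and constant after the largest. For any $c\ge0$, the function $G(\gamma)-c\gamma$ is therefore maximized at one of these points. This gives 1).

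Fix $\gamma\ge0$ and let $a_n:=\theta\tau_n\wedge\Lambda_n(\gamma)$. If client $n$ has $M_n$ deliveries in $T$ slots, it is late in at least $(T-\tau_n(M_n+1))^+$ slots. Since $0\le a_n/\tau_n\le\theta$,
\[
\theta C_T\ge G(\gamma)T-\sum_na_nM_n-\const.
\]
By \eqref{eq:identity}, $1-p_n+p_ne^{-a_n}=e^{-(\gamma\wedge\gamma_n)}\ge e^{-\gamma}$. Conditioning on one slot at a time gives $\E_\pi[\exp(-\sum_na_nM_n)]\ge e^{-\gamma T}$, and 2) follows.
\end{proof}

\section{The Large Population Approach}\label{se:approach}
\subsection{The Paced Index Policy}
Let $C_1\ge1$ be the absolute constant in Lemma~\ref{lem:calendar} below, and let $C_0:=\max\{64,10C_1\}$. Put
\[
w:=\sqrt{N/p_{\min}},\qquad\ell:=\log_2(2N),\qquad L:=\lceil C_0w\ell^2\rceil .
\]
Client $n$ is given a \emph{period} $d_n:=\tau_n\wedge N^3$, a \emph{patience} $P_n:=\lceil Ld_n/N\rceil$, and a \emph{phase} $\phi_n\in\{0,\ldots,d_n-1\}$.

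The AP keeps a queue of \emph{requests}, which is initially empty. The queue is sorted by decreasing index $\gamma_n$, with ties broken by client number and then by release time. A client may have several requests in it. Algorithm~\ref{alg} defines the \emph{paced index (PI)} policy $\pi_\phi$.

\begin{algorithm}[ht]
\caption{The PI policy in slot $t$}\label{alg}
\DontPrintSemicolon
Release a new request for every client $n$ with $t\equiv\phi_n\pmod{d_n}$.\;
If the queue is not empty, let the client of the first request transmit. If it succeeds, the request is \emph{served} and leaves the queue.\;
Call a request of client $n$ \emph{mature} if it has been present for at least $P_n$ slots, including slot $t$. \emph{Drop} every mature request that is not among the first $L$ in the queue.\;
\end{algorithm}

The phases are drawn once, independently and uniformly, and are then held fixed. The expectation in $J(\pi_\phi)$ is over the channel only.

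We will prove that $J(\pi_\phi)\le B+6L$ for most $\phi$. This is trivial if $L\ge N$, so in the rest of this section we assume $L<N$. In particular, $N>64$ and $1/p_{\min}\le w<N$.

Fix a horizon $T$. Sums over $t$ range over $0\le t<T$, and sums over $j$ range over requests released in these slots. ``Served'' and ``dropped'' refer to these slots as well. Request $j$ is released in slot $t_j$, and $t_j'$ is the slot in which it leaves, if it does. It inherits the parameters of its client, such as $d_j$.

\begin{lemma}\label{lem:drops}
Under the PI policy, $C_T\le2LT+\sum_{j\text{ dropped}}d_j+\const$.
\end{lemma}
\begin{proof}
Charge to request $j$ the late slots of its client among $t_j+1,\ldots,t_j+d_j$. There are at most $d_j$ of them, and at most $t_j'-t_j$ if $j$ is served. The queue length is bounded, so the requests that remain at the horizon contribute $\const$. The same holds for the slots up to each client's first release.

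A served request remains in the queue at the end of $t_j'-t_j$ slots. It is immature at the end of at most $P_j-1\le Ld_j/N$ of them. Summed over all requests, this gives at most $LT+\const$. At most $L$ mature requests remain at the end of any slot, which gives another $LT$.
\end{proof}

\subsection{Ranks, Ramps and Jumps}
We discretize the price in steps of $\delta:=\theta w$, up to level $M:=\lceil N/w\rceil$. Thus $\theta N\le M\delta\le2\theta N$. The \emph{rank} $i_n$ of client $n$ is the largest $i\in\{1,\ldots,M\}$ with $(i+1)\delta\le\gamma_n$, or $0$ if there is none. Ranks are nonincreasing along the queue.

The function $\Lambda_n$ can be very steep near $\gamma_n$. We therefore split the cost $\theta d_n$ of a drop into a \emph{ramp} $r_n$ and a \emph{jump} $b_n$:
\[
r_n(i):=\Lambda_n\big(\delta(i\wedge i_n)\big)\quad(0\le i\le M),\qquad b_n:=\theta d_n-r_n(M).
\]
Further, let
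\[
R(i):=\sum_n\frac{r_n(i)}{d_n},\qquad S(i):=\sum_n\frac{b_n\ind\{i\ge i_n\}}{d_n},\qquad H(i):=\theta B+(i+3)\delta-R(i)-S(i).
\]

\begin{lemma}\label{lem:ramp}
Let $h:=10\theta w^2\ell$. The following results hold:
\begin{enumerate}[1)]
\item The increment $r_n(v)-r_n(v-1)$ is at least $\delta$ for $1\le v\le i_n$, and is zero for $v>i_n$.
\item $r_n(M)\le h\le\theta N^2$, and $0\le b_n\le\theta d_n$.
\item $H(i)\ge0$ for $0\le i\le M$.
\end{enumerate}
\end{lemma}
\begin{proof}
Statement 1) follows from \eqref{eq:slope}.

For 2), we may assume $i_n\ge1$. If $\theta w^2\le1/4$, then $M\delta\le p_{\min}/2$, and \eqref{eq:slope} gives $r_n(M)\le4\theta w^2$. Otherwise $\delta>1/(4N)$. Since $\delta i_n\le\gamma_n-\delta$, we have $(1-p_n)e^{\delta i_n}\le e^{-\delta}$. Hence
\[
r_n(M)\le2\theta N-\ln(1-e^{-\delta})\le2\theta N+\ln(1+1/\delta)\le2\theta w^2+2\ell\le h.
\]
The bound $h\le\theta N^2$ follows from $L<N$. Also $r_n(M)\le\Lambda_n(\gamma_n)=\theta\tau_n$, so $b_n\ge0$.

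For 3), note first that $R(M)+S(M)=\theta N\le M\delta$. Now let $i<M$, and compare the $n$-th terms of $R(i)+S(i)$ and $G((i+2)\delta)$. If $i\ge i_n$, then $\gamma_n<(i+2)\delta$, and both terms equal $\theta$. If $i<i_n$, the first term is $\Lambda_n(i\delta)/d_n$. This is at most the second term when $d_n=\tau_n$, and at most $h/N^3\le\theta/N$ otherwise. Therefore
\[
R(i)+S(i)\le G((i+2)\delta)+\theta\le\theta B+(i+3)\delta.\qedhere
\]
\end{proof}

\subsection{The Price Path}
We now read a price level $z(t)\in\{0,\ldots,M\}$ off the sample path. It depends on the future and is used only in the analysis.

For $1\le v\le M$, call a slot \emph{$v$-busy} if the queue contains a request of rank at least $v$ after line 1 of Algorithm~\ref{alg}. Consider a maximal run of $v$-busy slots in $[0,T)$ during which some request of rank at least $v$ is dropped. The slots from the beginning of the run through the last such drop form a \emph{$v$-interval}.

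Every $(v+1)$-interval is contained in a $v$-interval. Hence there is a path $z$ such that the $v$-intervals are exactly the maximal runs of slots with $z(t)\ge v$.

For a sequence $x(0),\ldots,x(T-1)$, denote its upward and total variation by
\[
V(x):=\sum_{t<T-1}\big(x(t+1)-x(t)\big)^+,\qquad\TV(x):=\sum_{t<T-1}\big|x(t+1)-x(t)\big|.
\]
For sequences with values in a fixed bounded set, $\TV(x)\le2V(x)+\const$.

\begin{lemma}\label{lem:path}
The price path has the following properties:
\begin{enumerate}[1)]
\item The client that transmits in slot $t$ has rank at least $z(t)$. In an idle slot, $z(t)=0$.
\item If request $j$ is dropped, then $z(t)\ge i_j$ for $t_j\le t\le t_j'$.
\item $\displaystyle\sum_{j\text{ served}}r_j(z(t_j'))+\sum_{j\text{ dropped}}r_j(M)\le\sum_jr_j(z(t_j))-L\delta\,V(z)$.
\item $\displaystyle V(R\circ z)\le\delta\,V(z)+\frac1L\sum_tH(z(t))+\const$.
\end{enumerate}
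\end{lemma}
\begin{proof}
Statement 1) holds because every slot of a $v$-interval is $v$-busy. For 2), suppose $i_j\ge1$. The slots $t_j,\ldots,t_j'$ are then $i_j$-busy, and the last one contains a drop of rank $i_j$.

For 3), consider a $v$-interval $I$. Every request of rank at least $v$ that is present during $I$ was released in $I$. The last slot of $I$ contains a drop of such a request. The first $L$ requests in the queue are ahead of it and are kept. Thus at least $L$ requests of rank at least $v$ remain at the end of $I$. By statement 1) of Lemma~\ref{lem:ramp},
\[
\sum_{j:\,t_j'\in I}\big(r_j(v)-r_j(v-1)\big)\le\sum_{j:\,t_j\in I}\big(r_j(v)-r_j(v-1)\big)-L\delta .
\]
Sum this over all pairs $(v,I)$, of which there are $z(0)+V(z)$. By 2), a dropped request has $r_j(z(t_j'))=r_j(M)$. This proves 3).

For 4), suppose that $z(t+1)=i<z(t)$. Then an $(i+1)$-interval ends in slot $t$ and leaves at least $L$ requests of rank greater than $i$. None of them is dropped in the rest of this $(i+1)$-busy run, and at most one is served per slot. Consequently $z\le i$ in the next $L$ slots, or until the horizon.

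Cut $z$ at its descents into maximal nondecreasing stretches. If a stretch rises from $i$ to $i'>i$, then, as $S$ is nondecreasing and $H\ge0$,
\[
R(i')-R(i)\le(i'-i)\delta+H(i)-H(i')\le(i'-i)\delta+H(i).
\]
Unless it is the first stretch, it begins with at least $L$ slots at level $i$. Summing over the stretches gives 4).
\end{proof}

The term $-L\delta V(z)$ in statement 3) is what pays for price changes. We will spend half of it on the irregularity of the calendar, and half on the randomness of the channel.

\subsection{Calendar and Channel Fluctuations}
The first estimate compares the actual releases with a steady flow. It holds for all paths at once, so the path may depend on the phases.

\begin{lemma}\label{lem:calendar}
There is an absolute constant $C_1\ge1$ with the following property. Let $u_1,\ldots,u_N:\{0,\ldots,M\}\to[0,1]$ be nondecreasing, let $U(i):=\sum_nu_n(i)/d_n$, and let $1\le W\le N^3$ be an integer. Then there is a function $\xi\ge0$ of the phases, with mean at most $N^{-10}$, such that for every $T$ and every path $z$ in $\{0,\ldots,M\}$,
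\[
\sum_ju_j(z(t_j))\le\sum_tU(z(t))+C_1\ell^{3/2}\Big(\frac TW+W\,V(U\circ z)\Big)+\xi T+\const .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

Next, let $\sigma_t$ be the indicator of a delivery in slot $t$. If client $n$ transmits in slot $t$, define
\[
y_t(i):=\delta(i\wedge i_n)-\sigma_tr_n(i),
\]
and put $y_t:=0$ in idle slots. Write $\E_t$ for expectation conditional on the history before the transmission in slot $t$. By \eqref{eq:identity},
\begin{equation}\label{eq:mart}
\E_t\big[e^{y_t(i)}\big]=1\qquad\text{for every }i.
\end{equation}
Since the price path looks ahead, we need a bound for the best path in hindsight,
\[
Y_T:=\max_z\Big\{\sum_ty_t(z(t))-\frac{L\delta}2V(z)\Big\},
\]
where $z$ ranges over all paths in $\{0,\ldots,M\}$.

\begin{lemma}\label{lem:channel}
For every choice of phases, $\ln\E[e^{Y_T}]\le\theta LT+\const$.
\end{lemma}
\begin{proof}
Let $\beta:=L\delta/4$. Then $Y_T\le\max_z\{\sum_ty_t(z(t))-\beta\,\TV(z)\}+\const$.

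\emph{Case 1: $\theta w^2>1/4$.} Here $\beta\ge C_0\ell^2/16\ge4\ell$. Bound the exponential of the maximum by a sum over paths, and apply \eqref{eq:mart} to each fixed path:
\[
\E[e^{Y_T}]\le\const\cdot\sum_ze^{-\beta\TV(z)}\le\const\cdot\Big(1+\frac2{e^\beta-1}\Big)^T.
\]
The claim follows because $2/(e^\beta-1)\le4(2N)^{-4}\le1/(4w^2)<\theta$.

\emph{Case 2: $\theta w^2\le1/4$.} We compare with projected gradient ascent. Let $\mathbf e_i\in\mathbb R^M$ consist of $i$ ones followed by zeros, and let $\mathbb K$ be the convex hull of $\mathbf e_0,\ldots,\mathbf e_M$. Let $\mathbf g_t$ have coordinates $y_t(v)-y_t(v-1)$, so that $y_t(i)=\langle\mathbf g_t,\mathbf e_i\rangle$. Put $\mathbf x_0:=\mathbf 0$, and let $\mathbf x_{t+1}$ be the Euclidean projection of $\mathbf x_t+\mathbf g_t/(2\beta)$ onto $\mathbb K$. Projection does not increase the distance to $\mathbf e_i$, so
\[
y_t(i)\le\langle\mathbf g_t,\mathbf x_t\rangle+\frac{\|\mathbf g_t\|^2}{4\beta}+\beta\big(\|\mathbf x_t-\mathbf e_i\|^2-\|\mathbf x_{t+1}-\mathbf e_i\|^2\big).
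\]
For $\mathbf x\in[0,1]^M$, the quantities $\|\mathbf x-\mathbf e_i\|^2$ and $\|\mathbf x-\mathbf e_{i'}\|^2$ differ by at most $|i-i'|$. Taking $i=z(t)$ and summing, we obtain for every path
\begin{equation}\label{eq:ogd}
\sum_ty_t(z(t))-\beta\,\TV(z)\le\beta M+\sum_t\Big(\langle\mathbf g_t,\mathbf x_t\rangle+\frac{\|\mathbf g_t\|^2}{4\beta}\Big).
\end{equation}

Suppose that client $n$ transmits in slot $t$. After a failure, the coordinates of $\mathbf g_t$ lie in $[0,\delta]$. After a success they lie in $[-2\delta/p_n,0]$, by \eqref{eq:slope} and $M\delta\le p_{\min}/2$. With $a:=2\theta N/L$, it follows that
\[
\frac{\|\mathbf g_t\|^2}{4\beta}\le a+\frac{4a\sigma_t}{p_n^2},\qquad\text{where}\quad\frac{4a}{p_n^2}\le\frac2{Lp_{\min}}\le1.
\]
The vector $\mathbf x_t$ is determined before the transmission and lies in $\mathbb K$. Convexity and \eqref{eq:mart} give $\E_t[e^{\langle\mathbf g_t,\mathbf x_t\rangle}]\le1$. Moreover $\langle\mathbf g_t,\mathbf x_t\rangle\le0$ after a success. Hence
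\[
\E_t\Big[\exp\Big(\langle\mathbf g_t,\mathbf x_t\rangle+\frac{\|\mathbf g_t\|^2}{4\beta}\Big)\Big]\le e^a\Big(1+p_n\big(e^{4a/p_n^2}-1\big)\Big)\le e^{9a/p_{\min}}=e^{18\theta w^2/L}\le e^{\theta L}.
\]
Idle slots contribute a factor $1$. Applying this bound slot by slot in \eqref{eq:ogd} completes the proof.
\end{proof}

\section{Asymptotically Optimal Policies}
\subsection{The General Case: $N$ Heterogeneous Clients}

\begin{theorem}\label{th:main}
There is an absolute constant $C$ such that the following holds for all $N$, all $\theta>0$, all thresholds and all reliabilities. With probability at least $1-N^{-5}$ over the phases,
\[
B\le J^\star\le J(\pi_\phi)\le B+C\sqrt{N/p_{\min}}\,\log^2(2N).
\]
In particular, \eqref{eq:main} holds.
\end{theorem}
\begin{proof}
By Theorem~\ref{th:lower}, it suffices to prove $J(\pi_\phi)\le B+6L$. If $L\ge N$, this holds for all phases, so assume $L<N$. Let $z$ be the price path. We bound the ramps and the jumps of the dropped requests separately.

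\emph{Ramps.} Apply Lemma~\ref{lem:calendar} with $u_n=r_n/h$ and $W=\lceil w\sqrt\ell\,\rceil$, and denote its error term by $\xi_0$. By the choice of $C_0$, we have $C_1\ell^{3/2}h/W\le\theta L$ and $C_1\ell^{3/2}W\le L/2$. Hence
\[
\sum_jr_j(z(t_j))\le\sum_tR(z(t))+\frac L2V(R\circ z)+(\theta L+h\xi_0)T+\const.
\]
Statements 3) and 4) of Lemma~\ref{lem:path}, together with $H\ge0$, now give
\begin{equation}\label{eq:ramps}
\begin{split}
\sum_{j\text{ dropped}}r_j(M)\le{}&\sum_t(R+H)(z(t))-\sum_{j\text{ served}}r_j(z(t_j'))\\
&-\frac{L\delta}2V(z)+(\theta L+h\xi_0)T+\const.
\end{split}
\end{equation}

\emph{Jumps.} For each power of two $D$ with $1\le D\le N^3$, let group $D$ consist of the clients with $D\le d_n<2D$. There are at most $3\ell$ groups. Let $S_D$ be the contribution of group $D$ to $S$, and let $Z_D$ be the sum of $b_j$ over its dropped requests.

If $D<w$, every client in the group has $\gamma_n\le\theta\tau_n<2\delta$, and so has rank $0$. Then $S_D$ is constant, and counting releases gives $Z_D\le\sum_tS_D(z(t))+\const$.

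If $D\ge w$, let $P:=\lceil LD/N\rceil$ and
\[
z_D(t):=\min\{z(t),\ldots,z(t+P-1)\},
\]
where $z=0$ beyond the horizon. A dropped request of the group was present for at least $P$ slots. Thus $z_D(t_j)\ge i_j$, by statement 2) of Lemma~\ref{lem:path}. Apply Lemma~\ref{lem:calendar} to the path $z_D$, with $W=\lceil D\sqrt\ell/w\rceil\le D$. Take $u_n(i)=b_n\ind\{i\ge i_n\}/(2\theta D)$ inside the group and $u_n=0$ outside it. Denoting the error term by $\xi_D$, we get
\[
Z_D\le\sum_tS_D(z_D(t))+C_1\ell^{3/2}W\,V(S_D\circ z_D)+\big(2C_1\theta w\ell+2\theta D\xi_D\big)T+\const.
\]
For $v\ge1$, each maximal run of slots with $z_D\ge v$ arises from its own $v$-interval by deleting the last $P-1$ slots. Weighting by $S_D(v)-S_D(v-1)$ and summing over $v$ gives
\[
\sum_tS_D(z_D(t))\le\sum_tS_D(z(t))-(P-1)\,V(S_D\circ z_D).
\]
Since $w^2\ge N$ and $D\ge w$,
\[
P-1\ge C_0\ell^2D/w-1\ge2C_1\ell^2D/w\ge C_1\ell^{3/2}W,
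\]
so the two variation terms have a nonpositive sum. Adding over the groups, and using $6C_1w\ell^2\le L$, we obtain
\begin{equation}\label{eq:jumps}
\sum_{j\text{ dropped}}b_j\le\sum_tS(z(t))+\Big(\theta L+2\theta\sum_{D\ge w}D\xi_D\Big)T+\const.
\end{equation}

\emph{Conclusion.} The mean of $h\xi_0+2\theta\sum_DD\xi_D$ is at most $5\theta N^{-7}$. By Markov's inequality, this quantity is at most $\theta$ with probability at least $1-N^{-5}$. Fix phases for which it is. Add \eqref{eq:ramps} and \eqref{eq:jumps}, and recall that
\[
r_j(M)+b_j=\theta d_j,\qquad(R+S+H)(i)=\theta B+(i+3)\delta.
\]
By statement 1) of Lemma~\ref{lem:path}, $\sum_t\delta z(t)-\sum_{j\text{ served}}r_j(z(t_j'))=\sum_ty_t(z(t))$. Therefore
\[
\theta\sum_{j\text{ dropped}}d_j\le(\theta B+3\delta+2\theta L+\theta)T+Y_T+\const.
\]
As $3\delta+\theta\le\theta L$, Lemma~\ref{lem:drops} gives $\theta C_T\le\theta(B+5L)T+Y_T+\const$ on every sample path. Lemma~\ref{lem:channel} then yields $J(\pi_\phi)\le B+6L$.
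\end{proof}

\subsection{The Admission Threshold}
By \eqref{eq:B}, $B=0$ exactly when $\rho\le1$. We now show that the optimal cost changes character at this boundary. We consider $\theta$ of order $1/N$. This is the natural scale for fixed channels, because $\rho\le1$ forces $\theta N\le\max_n\gamma_n\le\max_n\ln(1/(1-p_n))$.

The policies in the rest of this section work in \emph{frames} of $\Delta$ slots. Each frame begins with a finite \emph{batch} of jobs. Job $j$ has a value $s_j>0$, and each attempt at it succeeds with probability at least $p_j\in(0,1)$. Its index is $\gamma_j:=-\ln(1-p_j+p_je^{-s_j})$. Jobs are processed in nonincreasing order of index, each until it succeeds. Those unfinished at the end of the frame are discarded.

\begin{lemma}\label{lem:batch}
The total value $Z$ of the jobs discarded in a frame satisfies
\[
\E[e^Z]\le1+\sum_k\exp\Big(\sum_j\big(s_j\wedge\Lambda(p_j,\gamma_k)\big)-\Delta\gamma_k\Big),
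\]
where both sums range over the batch.
\end{lemma}
\begin{proof}
Number the jobs in processing order and fix $k$. Then $\Lambda(p_j,\gamma_k)\le s_j$ for $j\le k$, and $\Lambda(p_j,\gamma_k)\ge s_j$ for $j\ge k$. After $t$ slots, consider
\[
\exp\Big(\gamma_kt-\sum_{j\text{ finished}}\Lambda(p_j,\gamma_k)\Big),
\]
stopped when job $k$ finishes. By \eqref{eq:identity}, this is a supermartingale that starts at $1$. The probability that $k$ is the first discarded job is therefore at most $\exp(\sum_{j<k}\Lambda(p_j,\gamma_k)-\Delta\gamma_k)$. On that event $Z=\sum_{j\ge k}s_j$. Summing over $k$ proves the lemma.
\end{proof}

\begin{theorem}\label{th:threshold}
Fix $\kappa\ge1$ and $\eta\in(0,1)$. Suppose that $p_{\min}\ge1/\kappa$, and that $\theta N$ and all $\tau_n/N$ lie in $[1/\kappa,\kappa]$. There are $c>0$ and $N_0$, depending only on $\kappa$ and $\eta$, such that for $N\ge N_0$:
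\begin{enumerate}[1)]
\item If $\rho\ge1+\eta$, then $J^\star\ge cN$.
\item If $\rho\le1-\eta$, then $J^\star\le e^{-cN}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\mathbb A:=[1/(2\kappa),1]\times[1/(2\kappa^2),\kappa^2]$. There is $\gamma_0=\gamma_0(\kappa)>0$ such that the index of every pair $(p,s)\in\mathbb A$ lies in $[\gamma_0,\kappa^2]$. Each $(p_n,\theta\tau_n)$ belongs to $\mathbb A$. If $\rho\ge1+\eta$, Theorem~\ref{th:lower} gives $J^\star\ge\eta\gamma_0/\theta\ge\eta\gamma_0N/\kappa$. This proves 1).

For 2), take a small $\zeta=\zeta(\kappa,\eta)>0$ and let $\Delta:=\lfloor\zeta N\rfloor$. Round $p_n$ down to a multiple $p_n'$ of $\zeta$. Put $q_n:=\lfloor\tau_n/\Delta\rfloor-1$ and $s_n:=\theta q_n\Delta$. Then $0\le\theta\tau_n-s_n\le2\kappa\zeta$, so $(p_n',s_n)\in\mathbb A$ for small $\zeta$. The function
\[
\chi(p,s,\gamma):=1\wedge\frac{\Lambda(p,\gamma)}s=-\frac1s\ln\max\Big\{e^{-s},\,1-\frac{1-e^{-\gamma}}p\Big\}
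\]
is uniformly continuous on $\mathbb A\times[\gamma_0,\kappa^2]$, and $\theta N\le\kappa$. We can thus choose $\zeta$ so that
\begin{equation}\label{eq:margin}
\theta\sum_n\chi(p_n',s_n,\gamma)\le G(\gamma)+\frac{\eta\gamma_0}2\le\gamma-\frac{\eta\gamma_0}2\qquad\text{for }\gamma\in[\gamma_0,\kappa^2].
\end{equation}

Classify the clients by $(p_n',q_n)$. The number $K$ of classes is bounded in terms of $\kappa$ and $\eta$. Split a class of $m$ clients with parameter $q$ into $q$ parts of size at most $m/q+1$. These parts enter the batch in rotation, one per frame. Client $n$ thus has a job with parameters $(p_n',s_n)$ once every $q_n$ frames.

If this job is finished, the client is not late during the next $q_n$ frames, because $(q_n+1)\Delta\le\tau_n$. Hence $\theta C_T$ is at most the total discarded value plus $\const$. In each batch,
\[
\sum_j\big(s_j\wedge\Lambda(p_j',\gamma)\big)\le\Delta\theta\sum_n\chi(p_n',s_n,\gamma)+K\kappa^2.
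\]
Different frames are independent. By Lemma~\ref{lem:batch} and \eqref{eq:margin},
\[
J^\star\le\frac1{\theta\Delta}\ln\big(1+Ne^{K\kappa^2-\eta\gamma_0\Delta/2}\big),
\]
which is at most $e^{-cN}$ for large $N$.
\end{proof}

If the failure probabilities are also bounded below by some $\epsilon>0$, the exponential order in 2) is correct. Indeed, in any slot after the first $\kappa N$, all clients are late with probability at least $\epsilon^{\kappa N}$. Jensen's inequality then gives $J^\star\ge N\epsilon^{\kappa N}$.

\subsection{General Age Penalties}
Replace the indicator in \eqref{eq:cost} by $f_n(X_n(t))$. Assume that $f_n$ is nondecreasing with values in $[0,1]$, that $f_n(0)=0$, and that $f_n$ is constant from some common age $\bar\tau$ onwards. Define
\[
F_n(d):=\sum_{x=0}^{d-1}f_n(x),\qquad
G_n(\gamma):=\inf_{d=1,2,\ldots}\frac{\theta F_n(d)+\big(\Lambda_n(\gamma)\wedge\theta\bar\tau\big)}d,
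\]
and $B_f:=\theta^{-1}\sup_{\gamma\ge0}\big(\sum_nG_n(\gamma)-\gamma\big)\ge0$. For threshold penalties, $B_f=B$.

\begin{theorem}\label{th:penalty}
Suppose that there are $K$ distinct types $(p_n,f_n)$. For every integer $\Delta\ge1$,
\[
B_f\le J^\star\le B_f+2\Delta+\frac{K\bar\tau}\Delta+\frac{\ln(1+N\Delta)}{\theta\Delta}.
\]
In particular, if $\bar\tau=O(N)$ and $1/\theta=O(N)$, then $J^\star=B_f+O\big(\sqrt{N(K+\ln N)}\big)$.
\end{theorem}
\begin{proof}
Fix $\gamma$ and put $a_n:=\Lambda_n(\gamma)\wedge\theta\bar\tau$. The $M_n$ deliveries of client $n$ cut the horizon into at most $M_n+1$ intervals. An interval of length $d$ contributes at least $\theta F_n(d)\ge dG_n(\gamma)-a_n$ to $\theta C_T$. Since $1-p_n+p_ne^{-a_n}\ge e^{-\gamma}$, the lower bound follows as in Theorem~\ref{th:lower}.

For the upper bound, consider a type with $m$ clients. Write its penalty as $f(x)=\sum_{\tau=1}^{\bar\tau}c_\tau\ind\{x\ge\tau\}$, where $c_\tau\ge0$ and $\sum_\tau c_\tau\le1$. Let
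\[
\psi(j):=\theta\sum_\tau c_\tau(m\Delta-\tau j)^+.
\]
The differences $\psi(j-1)-\psi(j)$ are nonincreasing, lie in $[0,\theta\bar\tau]$, and vanish for $j>m\Delta$. In each frame, give the type one job for each positive difference, with that difference as its value. Break ties within the type in favor of smaller $j$. Successive deliveries of the type go to its clients in round-robin order, continuing across frames. If $j$ jobs of the type are finished in a frame, its discarded value is $\psi(j)$. The whole batch has at most $N\Delta$ jobs.

Let $j_i$ be the number of deliveries of the type in frame $i$. Fix $\tau\ge2\Delta$, and let $q:=\lfloor\tau/\Delta\rfloor-1$. In any slot of frame $i\ge q$, the number of clients of the type with age below $\tau$ is at least
\[
m\wedge(j_{i-q}+\cdots+j_{i-1})\ge\frac1q\sum_{i'=i-q}^{i-1}(m\wedge qj_{i'}).
\]
Sum over slots and use $q\Delta\ge\tau-2\Delta$. The total time these clients spend at age $\tau$ or more is at most
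\[
\sum_i\big((m\Delta-\tau j_i)^++2\Delta j_i\big)+\const.
\]
This also holds when $\tau<2\Delta$, since each summand is then at least $m\Delta$. Weight by $\theta c_\tau$ and sum over $\tau$ and over the types. There is at most one delivery per slot, so $\theta C_T$ is at most the total discarded value plus $2\theta\Delta T+\const$.

Now fix $\gamma$, and let $n$ be a client of the type. For every integer $j\ge0$, the type contributes at most $\psi(j)+a_nj$ to the inner sum of Lemma~\ref{lem:batch} at price $\gamma$. Taking $j=\lceil m\Delta/d\rceil$ bounds this by $(m\Delta/d)(\theta F_n(d)+a_n)+a_n$. The infimum over $d$ is at most $m\Delta G_n(\gamma)+\theta\bar\tau$. Hence
\[
\E[e^Z]\le(1+N\Delta)\exp(\theta\Delta B_f+K\theta\bar\tau),
\]
and the upper bound follows from the independence of the frames. For the last statement, take $\Delta=\lceil\sqrt{N(K+\ln N)}\,\rceil$.
\end{proof}

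\section{Examples}
We return to threshold penalties and give three analytic examples.

\emph{Identical clients.} If $p_n=p$ and $\tau_n=\tau$ for all $n$, then $B=(N-N_\theta)^+$ and $\rho=N/N_\theta$, where
\[
N_\theta:=-\frac1\theta\ln\big(1-p+pe^{-\theta\tau}\big).
\]
As $\theta\to0$, this tends to the risk-neutral capacity $p\tau$. For $p=0.9$ and $\tau=200$ we have $p\tau=180$, whereas $N_{0.01}\approx150.6$ and $N_{0.05}\approx46.0$.

\emph{An error of order $\sqrt N$ is unavoidable in \eqref{eq:main}.} Take $p=1/2$, $\tau=2N$ and $\theta=N^{-2}$. Then $B=\theta^{-1}\ln\cosh(\theta N)\le1/2$. For $t\ge2N$, the number of clients that are not late is at most the number of deliveries in the preceding $2N$ slots. Under any policy, this number is stochastically dominated by a binomial variable $Q$ with parameters $(2N,1/2)$. By Jensen's inequality,
\[
J^\star\ge\E[(N-Q)^+]=\frac N2\binom{2N}N4^{-N}\ge\frac{\sqrt N}4 .
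\]

\emph{The index alone is not enough.} Consider the unpaced rule that selects a client of largest index among those with $X_n(t)\ge\tau_n-1$, and idles if there is none. Let $N=9m$, $\theta=1/N$ and $p_n=0.999$. Give $8m$ clients the threshold $32m$, and the other $m$ clients the threshold $4m$.

All indices are at most $32/9$, and $\Lambda_n'\le1.04$ on $[0,32/9]$. Since $\sum_n1/\tau_n=1/2$, we have $\rho\le0.52$. By Theorem~\ref{th:threshold}, $J^\star\le e^{-cN}$ for large $N$.

From any initial state, the unpaced rule reaches with positive probability a state in which all clients are late. Suppose that no transmission fails afterwards, which has probability at least $0.999^T$. The first group has the larger index, so it occupies $8m$ consecutive slots out of every $32m$. All $m$ clients of the second group are late in the last $4m$ of these slots. The cost of the unpaced rule is therefore at least
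\[
\frac m8+N\ln0.999\ge\frac N{80}.
\]

\section{Conclusions}
We have determined the optimal risk-sensitive inter-delivery cost of $N$ heterogeneous clients up to an additive error $O(\sqrt{N/p_{\min}}\log^2N)$, uniformly in the thresholds and the risk parameter. An index policy attains this accuracy when its requests follow a fixed calendar. For thresholds of order $N$, a risk parameter of order $1/N$ and reliabilities bounded away from zero, the effective load separates exponentially small cost from linear cost.

The constant that our proof gives in Theorem~\ref{th:main} is large, so that theorem is informative only for very large $N$. Theorems~\ref{th:lower} and~\ref{th:penalty} have small explicit constants. We have not settled whether the logarithms and the dependence on $p_{\min}$ are needed, nor found the exact exponential rate of the cost when $\rho<1$.

\begin{thebibliography}{99}\small
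\bibitem{Akbarzadeh} N. Akbarzadeh, Y. Adulyasak, and E. Delage. Planning and learning in risk-aware restless multi-arm bandits. In \emph{AISTATS}, 2025. arXiv:2410.23029.
\bibitem{Atar} R. Atar, A. Goswami, and A. Shwartz. On the risk-sensitive cost for a Markovian multiclass queue with priority. \emph{Electron. Commun. Probab.}, 19, 2014.
\bibitem{ADT} A. S. Avestimehr, S. N. Diggavi, and D. N. C. Tse. Wireless network information flow: A deterministic approach. \emph{IEEE Trans. Inf. Theory}, 57(4), 2011.
\bibitem{BLM} S. Boucheron, G. Lugosi, and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{BS} D. B. Brown and J. E. Smith. Index policies and performance bounds for dynamic selection problems. \emph{Management Science}, 66(7), 2020.
\bibitem{Denardo} E. V. Denardo, H. Park, and U. G. Rothblum. Risk-sensitive and risk-neutral multiarmed bandits. \emph{Math. Oper. Res.}, 32(2), 2007.
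\bibitem{Dutta} M. Dutta and R. Singh. Optimal risk-sensitive scheduling policies for remote estimation of autoregressive Markov processes. arXiv:2403.13898, 2024.
\bibitem{Fotakis} D. Fotakis, S. Kanellopoulos, G. Mitropoulos, A. Pagourtzis, C. Papadimitriou, C. Pergaminelis, and T. Tolias. Pinwheel scheduling is PSPACE-complete. arXiv:2611.34869, 2026.
\bibitem{Guo15} X. Guo, R. Singh, P. R. Kumar, and Z. Niu. A high reliability asymptotic approach for packet inter-delivery time optimization in cyber-physical systems. In \emph{ACM MobiHoc}, 2015. arXiv:1504.03076.
\bibitem{GuoICC} X. Guo, R. Singh, P. R. Kumar, and Z. Niu. Optimal energy-efficient regular delivery of packets in cyber-physical systems. In \emph{IEEE ICC}, 2015. arXiv:1502.07809.
\bibitem{Guo18} X. Guo, R. Singh, P. R. Kumar, and Z. Niu. A risk-sensitive approach for packet inter-delivery time optimization in networked cyber-physical systems. \emph{IEEE/ACM Trans. Netw.}, 26(4), 2018.
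\bibitem{HW} M. Herbster and M. K. Warmuth. Tracking the best expert. \emph{Machine Learning}, 32(2), 1998.
\bibitem{Hong} Y. Hong, Q. Xie, Y. Chen, and W. Wang. Restless bandits with average reward: Breaking the uniform global attractor assumption. In \emph{NeurIPS}, 2023.
\bibitem{Hou} I.-H. Hou, V. Borkar, and P. R. Kumar. A theory of QoS for wireless. In \emph{IEEE INFOCOM}, 2009.
\bibitem{Kadota} I. Kadota, A. Sinha, E. Uysal-Biyikoglu, R. Singh, and E. Modiano. Scheduling policies for minimizing age of information in broadcast wireless networks. \emph{IEEE/ACM Trans. Netw.}, 26(6), 2018.
\bibitem{Kelly} F. P. Kelly. Notes on effective bandwidths. In \emph{Stochastic Networks: Theory and Applications}. Oxford University Press, 1996.
\bibitem{KI} R. Kleinberg and N. Immorlica. Recharging bandits. In \emph{IEEE FOCS}, 2018.
\bibitem{Lacz} M. Laczkovich. Uniformly spread discrete sets in $\mathbb R^d$. \emph{J. London Math. Soc.}, 46, 1992.
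\bibitem{LS} T. Leighton and P. Shor. Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. \emph{Combinatorica}, 9(2), 1989.
\bibitem{Li13} R. Li, A. Eryilmaz, and B. Li. Throughput-optimal wireless scheduling with regulated inter-service times. In \emph{IEEE INFOCOM}, 2013.
\bibitem{Lin} K.-Y. Lin, Y.-C. Huang, and Y.-P. Hsu. Scheduling for periodic multi-source systems with peak-age violation guarantees. arXiv:2308.05445, 2023.
\bibitem{Singh15} R. Singh, X. Guo, and P. R. Kumar. Index policies for optimal mean-variance trade-off of inter-delivery times in real-time sensor networks. In \emph{IEEE INFOCOM}, 2015.
\bibitem{Singh17} R. Singh, X. Guo, and E. Modiano. Risk-sensitive optimal control of queues. arXiv:1708.08178, 2017.
\bibitem{Tripathi} V. Tripathi and E. Modiano. A Whittle index approach to minimizing functions of age of information. arXiv:1908.10438, 2019.
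\bibitem{WW} R. R. Weber and G. Weiss. On an index policy for restless bandits. \emph{J. Appl. Probab.}, 27(3), 1990.
\bibitem{Whittle} P. Whittle. Restless bandits: Activity allocation in a changing world. \emph{J. Appl. Probab.}, 25A, 1988.
\bibitem{Zink} M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In \emph{ICML}, 2003.
\end{thebibliography}

\appendix
\section{Random Phases Give a Regular Calendar}\label{app}
We prove Lemma~\ref{lem:calendar}. We use Bernstein's inequality in the following form \cite{BLM}. A sum of independent centered variables, each at most $1$ in absolute value and with total variance at most $\nu$, exceeds $\sqrt{2\nu s}+s$ with probability at most $e^{-s}$.

\emph{A measure on the plane.} Define a nondecreasing function $\tilde u_n$ on $[0,\infty)$ by $\tilde u_n(0)=0$ and $\tilde u_n(U(i))=u_n(i)$. Interpolate linearly, and keep it constant after $U(M)$. This is consistent, because $U(i)=U(i')$ implies $u_n(i)=u_n(i')$, and $U(i)=0$ implies $u_n(i)=0$. We have $\sum_n\tilde u_n(x)/d_n=x\wedge U(M)$.

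For each request $j$, place the measure $\mathrm d\tilde u_j$ on the vertical line $\{t_j\}\times(0,\infty)$. Let $\mu$ be the sum of these measures. By \emph{area} we mean counting measure in time multiplied by length in height. Client $n$ releases a request in any given slot with probability $1/d_n$, so the mean of $\mu$ is at most the area.

Put $x(t):=U(z(t))\in[0,N]$. The sum that we have to bound is the $\mu$-measure of the region under $x$.

\emph{Squares.} For $k\ge0$, a \emph{$k$-square} is a set of the form
\[
\big[a2^kW,(a+1)2^kW\big)\times\big(b2^k/W,(b+1)2^k/W\big],\qquad a,b=0,1,\ldots,
\]
that lies below height $N$. Its area is $4^k$. Let $k_*$ be the least $k$ with $2^k>NW$. Then $k_*\le4\ell$, and $k$-squares exist only for $k<k_*$.

Let $Q$ be a $k$-square. The contributions of the clients to $\mu(Q)$ are independent. Each is a fixed number in $[0,1]$ multiplied by a release count, and this count takes at most two values, which are consecutive integers. Each contribution is therefore within $1$ of its mean, and has variance at most its mean. With $s:=12\ell$, define the \emph{excess}
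\[
\mathrm{ex}(Q):=\big(\mu(Q)-4^k-2^k\sqrt{2s}-s\big)^+.
\]
It is at most $N$, and by Bernstein's inequality it is positive with probability at most $e^{-s}$.

Let $\xi$ be the long-run total excess of all squares per slot. There are at most $\sum_kN4^{-k}\le2N$ squares per slot, so the mean of $\xi$ is at most $2N^2e^{-s}\le N^{-10}$. The calendar is periodic, so the squares within $[0,T)$ have total excess at most $\xi T+\const$.

\emph{Decomposition.} By extending the path at a constant level, we may assume that $2^{k_*}W$ divides $T$. This changes both sides by at most $\const$. Put
\[
A:=T/W+W\,\TV(x).
\]
On each aligned block of $W$ slots, replace $x$ by its maximum over the block, rounded up to a multiple of $1/W$. Let $\Omega_0$ be the region under the resulting function. It contains the region under $x$, is a union of $0$-squares, and has area at most $\sum_tx(t)+A$.

Let $\Omega_k$ be the union of the $k$-squares contained in $\Omega_0$. These sets decrease with $k$, and $\Omega_{k_*}$ is empty. On an aligned block of $2^kW$ slots, the heights of $\Omega_0$ and $\Omega_k$ differ by at most $(1+2^k)/W$ plus the variation of $x$ on the block. Thus $\Omega_0\setminus\Omega_k$ has area at most $2^{k+1}A$. It follows that $\Omega_k\setminus\Omega_{k+1}$ consists of at most $4A/2^k$ of the $k$-squares. Summing over all these squares,
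\begin{align*}
\mu(\Omega_0)&\le\sum_tx(t)+A+\sum_{k<k_*}\frac{4A}{2^k}\big(2^k\sqrt{2s}+s\big)+\xi T+\const\\
&\le\sum_tx(t)+176\,\ell^{3/2}A+\xi T+\const.
\end{align*}
Since $\TV(x)\le2V(x)+N$, Lemma~\ref{lem:calendar} holds with $C_1=352$. \qed

\end{document}
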